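# A short proof of the limit theorem for projected likelihood contrasts in mixture models with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sengupta and Mazumder obtained the large sample null behavior of the Projected Likelihood Contrast (PLC), a statistic for testing homogeneity in a mixture with two equally weighted components and a common nuisance parameter. This paper gives a short and complete proof of their theorem. Along suitable parabolas through the null estimate the log likelihood is an even function of one variable, and a single application of Taylor's formula determines the statistic up to a factor tending to one. No rate of convergence is used. The same argument removes their orthogonality assumption and identifies the constant in the limit. The two Gaussian examples are worked out on unrestricted parameter spaces.

*Keywords and phrases:* Gaussian mixture models, projected likelihood contrast, singular information.

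## 1. Introduction

A test of homogeneity asks whether a sample needs more than one population to describe it. Let $\mathcal M_0=\{f(\cdot|\theta,\eta):\theta\in\Theta,\ \eta\in\mathcal E\}$ be a family of densities, with parameter of interest $\theta\in\Theta\subset\mathbb R$ and nuisance parameter $\eta\in\mathcal E\subset\mathbb R^d$. We consider the hypothesis $\theta_1=\theta_2$ in the model

$$
g(z|\theta_1,\theta_2,\eta)=\tfrac12 f(z|\theta_1,\eta)+\tfrac12 f(z|\theta_2,\eta).\tag{1.1}
$$

Likelihood ratio tests in such models have a large literature. Goffinet et al. [8] treat normal mixtures with known proportions. Boundary problems are studied in Chernoff [5], Self and Liang [11] and Andrews [1], and singular information in Rotnitzky et al. [10]. Chen et al. [3] and Chen and Kalbfleisch [4] analyze modified likelihood ratio tests by expanding first the density ratio and then its logarithm. General results based on empirical processes are given by Azaïs et al. [2] and Le et al. [9]. Ekvall et al. [7] start from consistency and a quadratic expansion, deduce a rate of convergence, and then pass to a limiting cone.

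For i.i.d. observations $Z_1,\dots,Z_N$, write

$$
L_N(\theta_1,\theta_2,\eta)=\sum_{i=1}^N\log g(Z_i|\theta_1,\theta_2,\eta),\tag{1.2}
$$

and let $(\hat\theta_N,\hat\eta_N)$ be the maximum likelihood estimator (MLE) in $\mathcal M_0$. The PLC statistic of Sengupta and Mazumder [12] is

$$
\Lambda_N=2\Big(\sup_{\theta_1,\theta_2}L_N(\theta_1,\theta_2,\hat\eta_N)-L_N(\hat\theta_N,\hat\theta_N,\hat\eta_N)\Big).\tag{1.3}
$$

Their derivation of its null limit takes the $N^{1/4}$-consistency of the mixture MLE from the literature. It puts $\theta_{1,2}=\hat\theta_N+s\pm\tau$, rescales $s$ and $\tau$ at different rates, and makes three expansions, with derivatives up to order five, on windows of width $\log N$. A central limit theorem for estimated scores is needed to discard the cross term, and the remainder estimates are left to the reader.

We replace these steps by one Taylor formula in one variable, along the parabola $(s,\tau)=(ar^2,br)$. The odd terms vanish by symmetry, the quadratic term is the score statistic, and the Lagrange remainder is an average to which the law of large numbers applies. The formula is exact and holds on a neighborhood of fixed size. There is therefore no further error term to estimate, and ordinary consistency, which we prove, is all the localization needed.

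The coordinates $(s,\tau)$, the evenness in $\tau$ and the final maximization of a quartic are taken from [12]. The use of higher derivatives in place of singular information is familiar from [10], the comparison with a quadratic on a cone from [1, 5], and the consistency argument is an adaptation of Wald's [14]. The contribution here is the reduction to a single expansion along parabolas.

Section 2 states the assumptions and the theorem. Section 3 applies it to Gaussian mixtures. The proof is in the Appendix, which does not depend on Section 3.

## 2. Large sample behavior of the PLC statistic

Under the null hypothesis $H_0^*$ the observations have density $f_0=f(\cdot|\theta_0,\eta_0)$, where $(\theta_0,\eta_0)$ is an interior point of $\Theta\times\mathcal E$. Probabilities, expectations and null sets refer to $f_0$, and suprema are assumed measurable. Define the scores

$$
\xi_k(z;\theta,\eta)=\frac{D_\theta^k f(z|\theta,\eta)}{f(z|\theta,\eta)}.\tag{2.1}
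$$

Inside an expectation, $\xi_k$ stands for $\xi_k(Z_1;\theta_0,\eta_0)$.

The theorem in [12] is stated under usual regularity conditions, which are not listed there. We use the following conditions of Cramér and Wald type.

**(R1)** The null MLE is consistent and is a symmetric function of the sample. On a fixed neighborhood of $(\theta_0,\eta_0)$, for almost every $z$, the density is positive, $D^k_\theta f$ is continuous in $(\theta,\eta)$ for $0\le k\le4$, and
$$|\xi_k(z;\theta,\eta)|\le M(z)^k\quad(1\le k\le 4),\qquad\text{where } M\ge1,\ \ EM(Z_1)^4<\infty .$$
Also $E\xi_k=0$ for $1\le k\le4$, and $\mathcal I=E\xi_1^2>0$.

**(R2)** Let $\bar\Theta$ be the closure of $\Theta$ in $[-\infty,\infty]$.

- (a) For almost every $z$, $f(z|\cdot,\cdot)$ has a finite nonnegative extension to $\bar\Theta\times\mathcal E$ that is continuous at each point of $\bar\Theta\times\{\eta_0\}$.
- (b) For $\theta_1,\theta_2\in\bar\Theta$, the equality $g(\cdot|\theta_1,\theta_2,\eta_0)=f_0$ holds almost everywhere only if $\theta_1=\theta_2=\theta_0$.
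- (c) Put $W(z,\eta)=\sup_{\theta\in\bar\Theta}\log^+\{f(z|\theta,\eta)/f_0(z)\}$. Then $EW(Z_1,\eta_0)<\infty$, and for some neighborhood $V$ of $\eta_0$ the variables $W(Z_1,\hat\eta_N)\mathbf 1\{\hat\eta_N\in V\}$, for large $N$, are uniformly integrable.

Condition (c) follows from the customary envelope condition $E\sup_{\eta\in V}W(Z_1,\eta)<\infty$. We use the weaker form because it also covers Gaussian scale mixtures with variances arbitrarily close to zero. Condition (R2) serves only to prove consistency in the mixture model. It may be replaced by any assumption that gives consistency of the maximizer in (1.3), in particular by the stronger rate statement used in [12].

Following [12], let
$$\bar C^N_{0j}=N^{-1}(D_{\theta_1}-D_{\theta_2})^jL_N(\hat\theta_N,\hat\theta_N,\hat\eta_N),$$
and let $C_{04}$ be the limit in probability of $\bar C_{04}^N$. Formula (A.1) below with $(a,b)=(0,1)$, together with Lemma 2.1, gives

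$$
\bar C^N_{02}=\frac1N\sum_{i=1}^N\xi_2(Z_i;\hat\theta_N,\hat\eta_N)\xrightarrow{P}0,\qquad C_{04}=E(\xi_4-3\xi_2^2)=-3E\xi_2^2.\tag{2.2}
$$

(The expression for $\bar C^N_{04}$ printed in [12, (2.4)] has two extra terms. We follow the definition by derivatives, as does the proof in [12].) Finally, put

$$
\beta=\frac{E\xi_1\xi_2}{\mathcal I},\qquad \kappa=E(\xi_2-\beta\xi_1)^2 .\tag{2.3}
$$

The hypotheses of [12, Theorem 2.2] are $E\xi_1\xi_2=0$ and $C_{04}<0$. By (2.2) they imply $\kappa=-C_{04}/3>0$.

The one result we quote in the proof is the textbook uniform law of large numbers; see van der Vaart [13, Example 19.8].

**Lemma 2.1.** *Let $\psi(z,u)$ be measurable in $z$ and, for almost every $z$, continuous in $u$ on a compact metric space. If $E\sup_u|\psi(Z_1,u)|<\infty$, then $E\psi(Z_1,u)$ is continuous in $u$ and*
$$\sup_u\Big|\frac1N\sum_{i=1}^N\psi(Z_i,u)-E\psi(Z_1,u)\Big|\xrightarrow{P}0 .$$

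Parts (i) and (ii) of the next statement contain the theorem of [12].

**Theorem 2.2.** *Assume (R1) and (R2). Suppose that $E\xi_1\xi_2=0$ and $C_{04}<0$, or more generally that $\kappa>0$. Put $T_N=\kappa^{-1}\max(0,\sqrt N\,\bar C_{02}^N)^2$. Then under $H_0^*$, for every $\varepsilon\in(0,1)$,*

$$
P\Big(\frac{T_N}{1+\varepsilon}\le\Lambda_N\le\frac{T_N}{1-\varepsilon}\Big)\longrightarrow1.\tag{2.4}
$$

*In particular:*

(i) *if $\bar C^N_{02}=0$, then $P(\Lambda_N=0)\to1$, and so $\Lambda_N\xrightarrow{P}0$;*

(ii) *if $\sqrt N\,\bar C^N_{02}\Longrightarrow N(0,\sigma^2)$ with $\sigma^2>0$, then*

$$
\Lambda_N\Longrightarrow c^2\max(0,Z)^2,\qquad c^2=\sigma^2/\kappa,\tag{2.5}
$$

*where $Z$ is standard normal.*

## 3. The case of Gaussian mixtures

The two families considered in [12] are

$$
f(z|\theta,\eta)=\eta^{-1}\phi\big((z-\theta)/\eta\big),\qquad\theta\in\mathbb R,\ \eta>0,\tag{3.1}
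$$

$$
f(z|\theta,\eta)=\theta^{-1}\phi\big((z-\eta)/\theta\big),\qquad\theta>0,\ \eta\in\mathbb R,\tag{3.2}
$$

where $\phi$ is the standard normal density. Their PLC statistics are denoted by $\Lambda_N^m$ and $\Lambda_N^s$. Let $x_1,\dots,x_N$ be the standardized observations, so that $\sum x_i=0$ and $\sum x_i^2=N$.

### 3.1. Null distributions

In both families the scores are polynomials in $z$ whose coefficients are continuous in the parameters, and (R1) holds. Setting $f=0$ at the two ends of $\Theta$ gives (R2a), with exceptional point $z=\eta_0$ in (3.2). For (R2b), a mixture involving an end point has mass at most $1/2$. For the other mixtures, compare the first two moments in (3.1), or the second and fourth central moments in (3.2).

In (3.1) we have $W(z,\eta)\le C(1+z^2)$ for $\eta$ near $\eta_0$. In (3.2) we have $f(z|\theta,\eta)\le|z-\eta|^{-1}$, so that
$$W(Z_1,\hat\eta_N)\le\log^+|Z_1-\bar Z|^{-1}+C(1+Z_1^2).$$
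The right side is bounded in $L^2$ for $N\ge2$, because $Z_1-\bar Z$ is centered normal with variance between $\theta_0^2/2$ and $\theta_0^2$. The same bound holds with $\eta_0$ in place of $\bar Z$. Thus (R2c) holds in both cases.

For (3.1), $\kappa=2/\eta_0^4$ and $\bar C_{02}^N=(N\hat\eta_N^2)^{-1}\sum(x_i^2-1)=0$. Part (i) of the theorem applies.

For (3.2), with $x=(z-\eta)/\theta$,
$$\xi_1=\frac{x^2-1}{\theta},\qquad \xi_2=\frac{x^4-6x^2+3}{\theta^2}+\frac{\xi_1}{\theta}.$$
Hence $\beta=1/\theta_0$ and $\kappa=24/\theta_0^4$. Orthogonality of the two scores would require passing to the variance as parameter, but Theorem 2.2 applies directly. We have $\bar C^N_{02}=(k_N-3)/\hat\theta_N^2$, where $k_N=N^{-1}\sum x_i^4$ is the sample kurtosis. For normal samples $\sqrt N(k_N-3)\Longrightarrow N(0,24)$ (Cramér [6]), and part (ii) gives
$$\Lambda_N^s\Longrightarrow\max(0,Z)^2 .$$
The limiting constant is therefore $c^2=1$, rather than the value $0.69070$ fitted in [12] from simulations at a finite sample size.

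### 3.2. Power in the location model

In the family (3.1) the degeneracy in part (i) is exact: $\Lambda_N^m=0$ for every nonconstant sample. To see this, put $\theta_{1,2}=\bar Z+\hat\eta_N(s\pm\tau)$ and $y_i=x_i-s$, so that $N^{-1}\sum y_i^2=1+s^2$. Then

$$
\frac{\Lambda_N^m}{N}=\sup_{s,\tau}\Big\{-s^2-\tau^2+\frac1N\sum_{i=1}^N2\log\cosh(\tau y_i)\Big\}.\tag{3.3}
$$

We have $2\log\cosh u\le u^2$ for all $u$. Since the left side has slope at most 2, it is also at most $2|u|-1$ for $|u|\ge1$.

If $|\tau|\le1$, the first bound shows that the braces in (3.3) are at most $-(1-\tau^2)s^2\le0$. If $|\tau|>1$, then $2\log\cosh(\tau y)\le y^2+\tau^2-1$, by the first bound for $|y|\le1$ and the second for $|y|>1$. Again the braces are at most zero. They vanish at $s=\tau=0$, which proves the claim.

A test that rejects only for positive values of $\Lambda_N^m$ thus has no power. The positive values reported in [12, Table 1] cannot be exact values of (1.3).

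## Appendix: Proof of Theorem 2.2

Fix $\varepsilon\in(0,1)$. "With high probability" means with probability tending to one. Put

$$H(s,\tau)=L_N(\hat\theta_N+s+\tau,\ \hat\theta_N+s-\tau,\ \hat\eta_N),$$

$$Q(s,\tau)=E\big(s\xi_1+\tfrac12\tau^2\xi_2\big)^2=\mathcal I\big(s+\tfrac12\beta\tau^2\big)^2+\tfrac14\kappa\tau^4 .$$

Every $(s,\tau)$ can be written as $(ar^2,br)$, with $r=(s^2+\tau^4)^{1/4}$ and $(a,b)$ on the compact curve $A=\{a^2+b^4=1\}$. Then $Q(s,\tau)=r^4Q(a,b)$, and $Q$ is bounded away from zero on $A$.

**Step 1: Taylor's formula along a parabola.** For $(a,b)\in A$, small $r$, and $(\theta,\eta)$ near $(\theta_0,\eta_0)$, let
$$p(r)=g(z\,|\,\theta+ar^2+br,\ \theta+ar^2-br,\ \eta).$$
Changing the sign of $r$ interchanges the two components, so $p$ is even and $p'(0)=p'''(0)=0$. Consequently, at $r=0$,

$$
(\log p)''=\frac{p''}{p}=2a\xi_1+b^2\xi_2,\qquad(\log p)^{(4)}=\frac{p^{(4)}}{p}-3(2a\xi_1+b^2\xi_2)^2.\tag{A.1}
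$$

Here $p^{(4)}/p$ is a linear combination of $\xi_1,\dots,\xi_4$ with coefficients free of $z$. Hence $\psi=(\log p)^{(4)}$ has mean $-12Q(a,b)$ at $(r,\theta,\eta)=(0,\theta_0,\eta_0)$.

Applying the chain rule and (R1) to each component gives $|p^{(k)}(r)|\le CM^kp(r)$ for $1\le k\le4$. Since $\psi$ is a linear combination of products of the ratios $p^{(k)}/p$ of total order four, $|\psi|\le C'M^4$. So Lemma 2.1 applies to $\psi$ with $u=(r,a,b,\theta,\eta)$: its sample mean converges uniformly to its expectation, which is uniformly continuous in $u$.

Now set $(\theta,\eta)=(\hat\theta_N,\hat\eta_N)$ and sum over the sample, writing $h(r)=H(ar^2,br)$. By the preceding paragraph and consistency of the null MLE, there is a fixed $\delta>0$ such that, with high probability,
$$1-\varepsilon\le\frac{h^{(4)}(r)}{-12N\,Q(a,b)}\le1+\varepsilon\qquad\text{for all }|r|\le\delta,\ (a,b)\in A .$$
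The likelihood equation $\sum_i\xi_1(Z_i;\hat\theta_N,\hat\eta_N)=0$ also holds with high probability, and then (A.1) gives $h''(0)=Nb^2\bar C^N_{02}$. As $h$ is even, Taylor's formula reads
$$h(r)-h(0)=\tfrac12r^2h''(0)+\tfrac1{24}r^4h^{(4)}(r^*),\qquad 0\le r^*\le r.$$
Thus, with high probability, at every point of $B=\{s^2+\tau^4\le\delta^4\}$,

$$
2\{H(s,\tau)-H(0,0)\}=N\{\tau^2\bar C^N_{02}-\lambda\,Q(s,\tau)\}\quad\text{for some }\lambda\in[1-\varepsilon,1+\varepsilon].\tag{A.2}
$$

**Step 2: Maximization.** For a constant $\lambda>0$, the right side of (A.2) has maximum $T_N/\lambda$ over the plane, attained at
$$s=-\tfrac12\beta\tau^2,\qquad\tau^2=\frac{2\max(0,\bar C_{02}^N)}{\lambda\kappa}.$$
This point lies in $B$ with high probability, because $\bar C^N_{02}\xrightarrow{P}0$. Taking $\lambda=1+\varepsilon$ for the lower bound and $\lambda=1-\varepsilon$ for the upper bound, we obtain with high probability

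$$
\frac{T_N}{1+\varepsilon}\le2\sup_B\{H(s,\tau)-H(0,0)\}\le\frac{T_N}{1-\varepsilon}.\tag{A.3}
$$

**Step 3: Points outside $B$ do not matter.** This is Wald's argument, with $\hat\eta_N$ plugged in. Choose a fixed open neighborhood $U$ of $(\theta_0,\theta_0)$ so small that, with high probability, all its points have coordinates $(s,\tau)\in B$. For $\vartheta=(\theta_1,\theta_2)$ in the compact set $F=\bar\Theta^2\setminus U$ and $K>0$, put
$$w_K(z,\vartheta,\eta)=\max\Big\{-K,\ \log\frac{g(z|\vartheta,\eta)}{f_0(z)}\Big\}\in[-K,\,W(z,\eta)].$$

As $K\uparrow\infty$, the continuous functions $\vartheta\mapsto Ew_K(Z_1,\vartheta,\eta_0)$ decrease to $E\log(g/f_0)$. This limit is negative on $F$, by (R2b), the inequality $\log x<x-1$ for $x\ne1$, and $E(g/f_0)\le1$ (by Fatou's lemma at points of $\bar\Theta\setminus\Theta$). By compactness, one value of $K$ makes $Ew_K$ negative throughout $F$. By Lemma 2.1, $\sup_FN^{-1}\sum_iw_K(Z_i,\vartheta,\eta_0)$ then tends in probability to a negative constant.

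When $\hat\eta_N\in V$, replacing $\eta_0$ by $\hat\eta_N$ changes this supremum by at most $N^{-1}\sum_i\Delta_{Ni}$, where
$$\Delta_{Ni}=\mathbf 1\{\hat\eta_N\in V\}\,\sup_{\vartheta\in F}|w_K(Z_i,\vartheta,\hat\eta_N)-w_K(Z_i,\vartheta,\eta_0)| .$$
The variables $\Delta_{N1}$ tend to zero in probability by (R2a) and compactness, and they are uniformly integrable by (R2c). By symmetry of $\hat\eta_N$, it follows that $E\,N^{-1}\sum_i\Delta_{Ni}=E\Delta_{N1}\to0$. Since $\log(g/f_0)\le w_K$, with high probability
$$\sup_{\vartheta\in F}L_N(\vartheta,\hat\eta_N)<L_N(\theta_0,\theta_0,\eta_0)\le H(0,0).$$
So the middle term of (A.3) equals $\Lambda_N$ with high probability, which proves (2.4).

In case (i), $T_N=0$, and (2.4) gives $P(\Lambda_N=0)\to1$. In case (ii), $T_N\Longrightarrow(\sigma^2/\kappa)\max(0,Z)^2$. In particular $T_N$ is bounded in probability, so (2.4) gives $\Lambda_N-T_N\xrightarrow{P}0$, and (2.5) follows. ∎
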